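# Branching Particle Filters without Extra Particles: Central Limit, Iterated Logarithm and Bahadur–Kiefer Laws for Generic Resampling Windows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kouritzin's branching particle filter resamples a particle when its weight leaves a window around the average weight. Its known central limit theorem (clt) requires extra particles, smoothing noise and a bounded sensor function. We remove these three requirements, working at a fixed time with a bounded, strictly positive observation noise density. If the limiting weights have no atom at a window endpoint, then the clt holds for all square-integrable test functions. So does the law of the iterated logarithm (lil), when runs of different sizes share their random numbers. The condition excludes only countably many windows $(1/r,r)$ and cannot be dropped from the clt. For bounded test functions and almost every choice of windows we go further. The normal approximation has error $O(N^{-1/2})$, provided the last step has positive variance. With shared random numbers and no extra particles, the difference from the reduced McKean–Vlasov filter obeys an exact almost sure law on the scale $(\log\log N/N)^{3/4}$, whose constant we identify.

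**MSC 2020 subject classifications:** Primary 60F05, 60F15, 60G35; secondary 60J80, 65C35.

**Keywords and phrases:** Bahadur–Kiefer representation, branching process, coupling, empirical process, McKean–Vlasov, particle filter.

## 1. Introduction

In nonlinear filtering one estimates a hidden Markov chain $X$ from noisy observations $Y$. Here $X$ has a Polish state space $E$, initial law $\pi_0$ and transition kernel $K$. The observation $Y_l$ is $h(X_{l-1})$ plus independent noise. We assume only that $h:E\to\mathbb R^d$ is measurable and that the noise has a bounded, strictly positive density $g$.

Fix an observation path, and let $\mathsf P,\mathsf E$ refer to the prior law of the signal and to the simulation randomness. The unnormalized filter is

$$\sigma_l(f)=\mathsf E\Big[f(X_l)\prod_{j=1}^l\alpha_j(X_{j-1})\Big],\qquad \alpha_j(x)=\frac{g(Y_j-h(x))}{g(Y_j)}.$$

It gives both the conditional law $\pi_l=\sigma_l/\sigma_l(1)$ of the signal and the marginal likelihood ratio $\sigma_l(1)$ used in model selection.

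Kouritzin [15] (see also [16]) approximates $\sigma_n$ by a branching system $\mathbb S_n^N$ in which resampling is decided particle by particle. He compares it with a reduced system $\mathcal S_n^N$ of independent families. His main result, [15, Theorem 5.1], assumes that $h$ is bounded, $g$ is continuous, and each resampling decision is perturbed by noise with a bounded density. For bounded continuous $f\ge0$, it gives Marcinkiewicz strong laws (Mllns) with every rate $N^{-\beta}$, $\beta<\frac12$. It also gives a clt if $m_N$ families are simulated, only $N$ are used, and $N/m_N\to0$. The implemented algorithm of [15, Section 2.2] has $m_N=N$ and no perturbation, so it is not covered.

Limit theorems without extra particles are known for other schemes. Del Moral, Kouritzin and Miclo [9] treat a relative of the fully resampled filter, and Chan and Lai [6] treat residual Bernoulli resampling. Douc and Moulines [11] and Del Moral, Doucet and Jasra [8] resample the whole population at adaptive times; they too must avoid exceptional thresholds. Del Moral and Tindel [10] prove a Berry–Esseen bound for fixed-size systems whose transitions depend on the empirical measure in a Lipschitz way. In the present algorithm each particle makes its own decision, which is discontinuous in the average weight. We know of no earlier lil in $N$ for these filters with resampling, nor of an exact rate for $\mathbb S_n^N-\mathcal S_n^N$.

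Our approach is to replace the average weights by a free parameter. The families then become independent, their mean does not depend on the parameter, and they form a Vapnik–Červonenkis (VC) class. The actual filter is the resulting empirical process evaluated at a random parameter.

Several ingredients come from elsewhere. Evaluating an empirical process at an estimate is a standard statistical device [18]. That adaptation can leave an asymptotic variance unchanged was shown for other particle methods by Beskos, Jasra, Kantas and Thiery [4] and by Cérou and Guyader [5]. Our second-order results are analogues of the quantile theorems of Bahadur [3] and Kiefer [14], and we follow the local empirical process approach to them (see [7], [2]). The reduced system and the tree labelling are from [15].

Section 2 gives the algorithm and Section 3 the parametrized families. Section 4 defines the limiting constants and the conditions on the windows. The main result is Theorem 5.1. It gives Mllns for every window, the clt and lil under a no-atom condition, and, for bounded $f$ under stronger generic conditions, Berry–Esseen and Bahadur–Kiefer laws. It is proved in Section 6, with two calculations left to the appendices. The horizon $n\ge1$ is fixed throughout, and no uniformity in $n$ is claimed.

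## 2. The Branching Algorithm

Particles are labelled by words $u\in\bigcup_{l\le n}\mathbb N^l$. Write $|u|$ for the length of $u$, $u|j$ for its prefix of length $j$, and $ui$ for its $i$th child. A *seed* $\xi=(X_u,U_u,V_u)_u$ consists of three independent collections:

1. $X_\emptyset$ has law $\pi_0$. Given the generations up to $l$, the $X_{ui}$ with $|u|=l$ are independent with laws $K(X_u,\cdot)$.
2. The $U_u$ are independent and uniform on $(0,1)$.
3. The $V_u$ are independent real variables whose law is arbitrary and may depend on $|u|$. In particular, $V\equiv0$ is allowed.

Let $\xi^1,\xi^2,\dots$ be independent seeds. A superscript $k$ always means evaluation at $\xi^k$. Fix windows $(a_l,b_l)$ with $-\infty\le a_l\le b_l\le\infty$ for $1\le l\le n$, and integers $m=m_N\ge N$.

**Initialize:** The roots of families $1,\dots,m$ are alive, with weights $\mathbb L_\emptyset^k=1$.

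**Repeat** for $l=1,\dots,n$, over all live particles $v$ of generation $l-1$:

1. *Weight:* $\widehat{\mathbb L}^k_v=\alpha_l(X_v^k)\mathbb L_v^k$.
2. *Average:* $\mathbb A_l=m^{-1}\sum_{k\le m}\sum_v\widehat{\mathbb L}_v^k$.
3. *Keep:* If $\widehat{\mathbb L}_v^k+V_v^k\in(a_l\mathbb A_l,b_l\mathbb A_l)$, the only live child is $v1$, with weight $\widehat{\mathbb L}_v^k$.
4. *Resample:* Otherwise, $vi$ is alive, with weight $\mathbb A_l$, exactly when $i-1+U_v^k\le\widehat{\mathbb L}_v^k/\mathbb A_l$.

Particles that are not alive have weight zero. The estimate is

$$\mathbb S_n^N(f)=\frac1N\sum_{k\le N}\sum_{|u|=n}\mathbb L_u^kf(X_u^k).$$

This is the algorithm of [15, Section 2.4], with the window index shifted by one. Except in Proposition 5.1, the same seeds are used for every $N$.

**Remark 2.1.** We use only that the $\alpha_l$ are bounded, strictly positive and measurable. Hence the implemented version [15, Section 2.2], which moves particles before copying them, is also covered. Its estimate of $\sigma_{n+1}(f)$ is the estimate above for the pair chain $(X_l,X_{l+1})$, with potentials $(x,y)\mapsto\alpha_l(x)$, test function $\alpha_{n+1}(x)f(y)$, $V\equiv0$ and $m_N=N$.

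## 3. Notation, Frozen Families

Replace $\alpha_l$ by $\alpha_l\sigma_{l-1}(1)/\sigma_l(1)$, and $V_v$ by $V_v/\sigma_l(1)$ for $|v|=l-1$. This divides $\sigma_l$, $\mathbb A_l$ and the weights of generation $l$ by $\sigma_l(1)$, and changes no decision. **From now on we use these units, so that $\sigma_l(1)=1$ for all $l$.** Errors in the original units are obtained by multiplying by the original $\sigma_n(1)$.

Put $\bar\alpha=1\vee\max_{l\le n}\sup\alpha_l$, $f_n=f$ and $f_{l-1}=\alpha_lKf_l$, so that $\pi_0(f_0)=\sigma_n(f)$. On $\mathbb R^n$, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm. Constants $C$ may depend on the model, observations, windows, $n$ and $f$, but not on $N$ or $m$. For large $N$, set

$$\ell_N=\log\log N,\qquad \delta_N=(2\ell_N/N)^{1/2},\qquad e_N=N\delta_N,\qquad\rho_N=N\delta_N^{3/2}.$$

Let $t\in\Theta=[-\frac12,\frac12]^n$, with the convention $t_0=0$. The *frozen family* with parameter $t$ runs the algorithm on a single seed, with $1+t_l$ in place of $\mathbb A_l$. Denote its weights by $L_u(t)$ and $\widehat L_u(t)$, and define

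$$F(t)=\sum_{|u|=n}L_u(t)f(X_u),\qquad D(t)=F(t)-F(0),\qquad H_l(t)=\sum_{|v|=l-1}\widehat L_v(t)-1 .$$

Write $H=(H_1,\dots,H_n)$. Note that $H_l$ depends only on $t_1,\dots,t_{l-1}$.

For $|v|=l-1$ and $0\le j<l$, let

$$W_{v,j}=\prod_{i=j+1}^l\alpha_i(X_{v|i-1}),\qquad Z_{v,j}=W_{v,j}+V_v .$$

If $v$ is alive and its ancestral line was last resampled at step $j$ (with $j=0$ if never), then

$$\widehat L_v(t)=(1+t_j)W_{v,j}.\tag{3.1}$$

So no particle has more than $M=\lceil3\bar\alpha^n\rceil+1$ children, and all frozen families lie in the finite tree $T=\bigcup_{l\le n}\{1,\dots,M\}^l$.

**Lemma 3.1.** *Let $\sigma_n(|f|^p)<\infty$ for some $p\ge1$. Then $\mathsf EF(t)=\sigma_n(f)$ and $\mathsf EH(t)=0$ for all $t\in\Theta$. There is a variable $\bar F$ with $\mathsf E\bar F^p<\infty$ and $\sum_{|u|=n}L_u(t)|f(X_u)|\le\bar F$ for all $t$. It is bounded if $f$ is.*

*Proof.* After averaging over $U_v$, the total weight of the children of $v$ is $\widehat L_v(t)$, whether or not $v$ is resampled. By backward induction, a particle $u$ of generation $l$ and weight $w$ contributes $wf_l(X_u)$ to $F(t)$ in conditional mean. This gives $\mathsf EF(t)$. Likewise, $\mathsf EH_l(t)=\sigma_{l-1}(\alpha_l)-1=0$.

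Define $\bar L_\emptyset=1$ and, for $|v|=l-1$,

$$\bar L_{vi}=\alpha_l(X_v)\bar L_v+\tfrac32\,1\{U_v\le2\alpha_l(X_v)\bar L_v\}.$$

These variables are bounded, and $L_u(t)\le\bar L_u$ by induction. The average of $\bar L_{vi}$ over $U_v$ is at most $4\alpha_l(X_v)\bar L_v$. Hence $\mathsf E[\bar L_u|f(X_u)|^p]\le4^n\sigma_n(|f|^p)$ for $|u|=n$. Take $\bar F=\sum_{u\in T,|u|=n}\bar L_u|f(X_u)|$. □

Let $\mathcal C_l$ be the set of finite endpoints of $(a_l,b_l)$, with $\mathcal C_l=\emptyset$ if $a_l=b_l$. For $v\in T$ with $|v|=l-1<n$, and $j<l$, introduce the *window tests* and *rounding tests*

$$\begin{aligned}\psi(t)&=(1+t_j)W_{v,j}+V_v-c(1+t_l),&&c\in\mathcal C_l,\\ \psi(t)&=(1+t_j)W_{v,j}-(i-1+U_v)(1+t_l),&&1\le i\le M.\end{aligned}$$

There are finitely many tests. They are affine in $t$ and have a common deterministic Lipschitz constant $C_1$. Put $\omega(t)=\min_\psi|\psi(t)|/C_1$. A rounding test at $v$ satisfies

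$$\mathsf P\big(|\psi(t)|\le\delta\mid\text{all variables except }U_v\big)\le4\delta,\qquad t\in\Theta.\tag{3.2}$$

**Lemma 3.2.** *The class $\{F(t):t\in\Theta\}$ of functions of the seed is VC-subgraph, and*

$$|F(s)-F(t)|\le2\bar F\,\big(|s-t|+1\{\omega(t)\le|s-t|\}\big),\qquad s,t\in\Theta.\tag{3.3}$$

*The same holds for each $H_l$, with a constant in place of $\bar F$.*

*Proof.* By (3.1) and induction on the generation, the signs of the tests at $t$ determine all decisions. Given these signs, each weight is $1+t_j$, for some $j$, times a factor free of $t$. If $|s-t|<\omega(t)$, the signs at $s$ and $t$ agree, so $|L_u(s)-L_u(t)|\le2|s-t|L_u(t)$. This proves (3.3).

It also shows that for each sign pattern $\mathbf s$ there is a function $F_{\mathbf s}(t,\xi)$, affine in $t$, which equals $F(t)$ when that pattern occurs. The subgraph of $F(t)$ is therefore

$$\bigcup_{\mathbf s}\big\{(\xi,y):\text{the tests have signs }\mathbf s\text{ at }t,\ F_{\mathbf s}(t,\xi)-y>0\big\}.$$

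As $t$ varies, each of $\psi(t)$ and $F_{\mathbf s}(t,\xi)-y$ stays in a finite-dimensional space of functions of $(\xi,y)$. The positivity sets of such a space form a VC class, and fixed finite Boolean combinations preserve this property [17, Section 2.6].

Finally, $H_l+1$ is $F$ for the horizon $l-1$ and test function $\alpha_l$. □

## 4. Reduced McKean–Vlasov Particle System

The reduced filter of [15] is the frozen system at $t=0$. Set

$$\mathcal S_n^N(f)=\frac1N\sum_{k\le N}F^k(0),\qquad\gamma=\operatorname{Var}F(0),\qquad\Sigma=\operatorname{Cov}H(0).$$

Thus $\gamma$ is the variance $\gamma_n^P(f)$ of [15, (4.16)], in our units.

For bounded $f$ we split $\gamma$ by steps. Let $\Gamma_l=K(f_l^2)-(Kf_l)^2$, and let $\varrho(x)=(x-\lfloor x\rfloor)(1-x+\lfloor x\rfloor)$, which is Lipschitz. For a live $v$ with $|v|=l-1$, the variance of $\sum_iL_{vi}(t)f_l(X_{vi})$ over $U_v$ and the children's positions is

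$$\begin{cases}\widehat L_v(t)^2\,\Gamma_l(X_v)&\text{if $v$ is kept,}\\ (1+t_l)\widehat L_v(t)\Gamma_l(X_v)+(1+t_l)^2\varrho\Big(\dfrac{\widehat L_v(t)}{1+t_l}\Big)(Kf_l(X_v))^2&\text{if $v$ is resampled.}\end{cases}$$

Let $\Psi_l(t)$ be the sum over these $v$. Orthogonality of martingale increments gives

$$\gamma=\gamma_0+\dots+\gamma_n,\qquad\gamma_0=\operatorname{Var}_{\pi_0}f_0,\quad\gamma_l=\mathsf E\Psi_l(0).\tag{4.1}$$

In particular, $\gamma_n>0$ whenever $\sigma_{n-1}(\Gamma_n)>0$.

The second-order theory needs three more quantities. Let $I_{v,j}$ be the indicator that $v$ is alive in the reduced family and that its ancestral line was last resampled at step $j$. Let $\beta_u(w)$ be the weighted sum of $f$ over generation $n$ when the reduced dynamics start from $u$ alone, with weight $w$. Finally, let

$$J_{v,j}=\sum_i1\{i-1+U_v\le W_{v,j}\}\,\beta_{vi}(1)-\beta_{v1}(W_{v,j}),$$

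the effect of resampling $v$ rather than keeping it. Neither $I_{v,j}$ nor $J_{v,j}$ depends on $V_v$ or on the window of step $l=|v|+1$.

Each condition below is imposed on all window tests $(v,j,c)$.

**(W0)** $\mathsf P(Z_{v,j}=c)=0$.

**(W1)** $\mathsf P(|Z_{v,j}-c|\le\delta)=O(\delta)$ as $\delta\downarrow0$.

**(W2)** For the given bounded $f$:

- (a) $\mathsf P(|Z_{v,j}-c|\le\delta,\ |Z_{v',j'}-c'|\le\delta)=o(\delta)$ for every window test $(v',j',c')$ at a strict descendant $v'$ of $v$.
- (b) For $\Xi\in\{1,\ I_{v,j}J_{v,j}^2\}$ and every continuous $\varphi$, the function $z\mapsto\mathsf E[\Xi\varphi(W_{v,j});Z_{v,j}\le z]$ is differentiable at $c$.

We write $\partial_c[\Xi\varphi(W_{v,j})]$ for the derivative in (b). Clearly (W2) implies (W1), which implies (W0). By (3.2),

$$\text{(W0) gives }\omega(0)>0\text{ a.s.},\qquad\text{(W1) gives }\mathsf P(\omega(0)\le\delta)\le C\delta\ \text{ for all }\delta\ge0.\tag{4.2}$$

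**Proposition 4.1.**

1. *(W2) holds if every window is empty or equal to $\mathbb R$.*
2. *If the $V_u$ have bounded densities, (W1) holds for all windows. If the densities are also continuous, so does (W2).*
3. *For any law of $V$, the windows $(1/r,r)$ satisfy (W0) for all but countably many $r>1$, and (W1) for almost every $r>1$.*
4. *For any law of $V$ and any bounded $f$, (W2) holds for Lebesgue-almost every vector of finite window endpoints.*

The exceptional sets may depend on the observations and, in part 4, on $f$.

*Proof.* In part 1 there are no window tests. For part 2, integrate first over $V_v$ and $V_{v'}$. The function in (W2)(b) becomes $\mathsf E[\Xi\varphi(W_{v,j})F_V(z-W_{v,j})]$, with $F_V$ the distribution function of $V_v$, and dominated convergence applies.

The laws of the $Z_{v,j}$ do not depend on the windows. Their distribution functions have countably many jumps and are differentiable almost everywhere. This gives part 3.

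In part 4, the numbers $c,c'$ of (W2)(a) are different coordinates of the endpoint vector. Lebesgue's differentiation theorem for the law of $(Z_{v,j},Z_{v',j'})$ makes the probability $O(\delta^2)$ for almost every $(c,c')$.

For (b), fix all endpoints except $c$. The function in question has bounded variation and does not depend on $c$. So, for almost every $c$, it is differentiable at $c$ for all $\varphi$ in a countable dense subset of $C[0,\bar\alpha^n]$ containing $1$. The difference quotients for $\varphi$ and $\tilde\varphi$ differ by at most $\sup|\varphi-\tilde\varphi|$ times the quotient for $1$. Differentiability therefore extends to all continuous $\varphi$. Fubini's theorem completes the proof. □

Under (W2), define a seminorm on $\mathbb R^n$ by

$$\begin{aligned}q(t)=\sum_{l=1}^n\sum_{\substack{v\in T\\|v|=l-1}}\sum_{j<l}\Big\{&|t_j-t_l|\,\mathsf E\big[I_{v,j}W_{v,j}\beta_{v1}(1)^2;\ Z_{v,j}\notin(a_l,b_l)\big]\\&+\sum_{c\in\mathcal C_l}\partial_c\big[I_{v,j}J_{v,j}^2\,|t_jW_{v,j}-ct_l|\big]\Big\},\end{aligned}\tag{4.3}$$

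and put $q^*=\max_{\|x\|\le1}q(\Sigma^{1/2}x)$. The first term in (4.3) comes from gaining or losing one child, and the second from crossing a window endpoint. The next result is proved in Appendix 1.

**Proposition 4.2.** *Let $f$ be bounded and assume (W2). There is a $C$ such that, for all $t\in\mathbb R^n$ and $\eta>0$,*

$$\limsup_{\delta\downarrow0}\delta^{-1}\mathsf P(\omega(\delta t)\le\eta\delta)\le C\eta,\qquad\lim_{\delta\downarrow0}\delta^{-1}\mathsf ED(\delta t)^2=q(t).\tag{4.4}$$

## 5. Resampled Particle System

Let $R_N=\mathbb S_n^N(f)-\mathcal S_n^N(f)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 5.1.** *Let $h$ be measurable and $g$ bounded and strictly positive. Fix $n$, an observation path, any law for $V$, and any sequence $m_N\ge N$. Use the same seeds for all $N$.*

**Mlln:** *For all windows, if $1\le p<2$ and $\sigma_n(|f|^p)<\infty$, then*

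$$\mathbb S_n^N(f)-\sigma_n(f)=o(N^{1/p-1})\quad a.s.$$

*If $\sigma_n(f^2)<\infty$, the error is $O(\delta_N)$ a.s. Moreover, $\mathbb S_n^N\to\sigma_n$ weakly a.s.*

**clt and lil:** *Under (W0), if $\sigma_n(f^2)<\infty$, then*

$$\sqrt N\big(\mathbb S_n^N(f)-\sigma_n(f)\big)\Rightarrow\mathcal N(0,\gamma),\qquad\limsup_{N\to\infty}\pm\frac{\mathbb S_n^N(f)-\sigma_n(f)}{\sqrt{2\log\log N/N}}=\sqrt\gamma\quad a.s.$$

**Rates:** *Under (W1), if $f$ is bounded, then $R_N=O((\log\log N/N)^{3/4})$ a.s. If also $\gamma_n>0$, then*

$$\sup_x\Big|\mathsf P\big(\sqrt N(\mathbb S_n^N(f)-\sigma_n(f))\le x\big)-\Phi(x/\sqrt\gamma)\Big|\le\frac C{\sqrt N}.$$

**Bahadur–Kiefer laws:** *Let $f$ be bounded and assume (W2). If $m_N=o(N^2)$, then*

$$N^{1/2}m_N^{1/4}R_N\Rightarrow\sqrt{q(G)}\,G_0,$$

*where $G\sim\mathcal N(0,\Sigma)$ and $G_0\sim\mathcal N(0,1)$ are independent. If $m_N=N$, then*

$$\limsup_{N\to\infty}\pm\Big(\frac N{\log\log N}\Big)^{3/4}R_N=2^{5/4}\,3^{-3/4}\sqrt{q^*}\quad a.s.$$

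Almost sure rates depend on how the runs for different $N$ are related. The next result identifies the worst case.

**Proposition 5.1.** *Let $f$ be bounded, assume (W0), and couple the runs for different $N$ in any way. Then*

$$\limsup_{N\to\infty}\sqrt{\frac N{2\log N}}\,\big|\mathbb S_n^N(f)-\sigma_n(f)\big|\le\sqrt\gamma\quad a.s.,$$

*with equality if the runs are independent.*

**Remark 5.1.** The hypotheses of [15, Theorem 5.1] imply (W1), by Proposition 4.1. That theorem is therefore contained in the two results above, however its random numbers are labelled. The clt and lil pass to the normalized filter, whose error is $\mathbb S_n^N(f-\pi_nf)/\mathbb S_n^N(1)$.

**Remark 5.2.** If $h=0$, then $\mathbb S_n^N(f)$ is an i.i.d. sample mean. So the moment conditions and the Berry–Esseen order cannot be improved in general.

The exponent $3/4$ is exact whenever $q^*>0$. This holds, for example, if $f>0$, $\alpha_1$ is not $\pi_0$-a.s. constant, and the reduced root is resampled with positive probability. Indeed, $\Sigma_{11}>0$ in that case, and the first term of (4.3) for $l=1$ is a positive multiple of $|t_1|$. For $n=1$ and full resampling, $q^*=\sigma_1(f^2)(\operatorname{Var}_{\pi_0}\alpha_1)^{1/2}$.

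**Remark 5.3.** The clt can fail without (W0). Let the signal be i.i.d. uniform on $\{-1,1\}$, with $\alpha_1(x)=1+x/2$ and $f(x)=x$. Take $n=1$, $V\equiv0$, $m_N=N$ and the window $(\frac12,2)$. With probability tending to one, no heavy particle is resampled. The light particles are resampled exactly when $\mathbb A_1\ge1$, an event whose probability tends to $\frac12$. Applying Lindeberg's theorem conditionally on the roots shows that $\sqrt N\,\mathbb S_1^N(f)$ converges to the equal mixture of $\mathcal N(0,\frac54)$ and $\mathcal N(0,\frac{11}8)$.

We use two standard tools, stated in the forms we need. Our classes are jointly Borel and indexed by compact sets, so their suprema are measurable after completion.

**Theorem 5.2.** *Let $\{\Lambda_t\}$ be such a class of functions of the seed, VC-subgraph, with $|\Lambda_t|\le\bar\Lambda$. Put $S_N(t)=\sum_{k\le N}(\Lambda_t^k-\mathsf E\Lambda_t)$ and $S_N^*=\max_{r\le N}\sup_t|S_r(t)|$. With $C$ depending only on the VC index:*

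- *(a) $\mathsf E(S_N^*)^2\le CN\,\mathsf E\bar\Lambda^2$.*
- *(b) If $\bar\Lambda\le y$ and $\mathsf E\bar\Lambda^2\le w$, then $\mathsf P(S_N^*\ge x)\le2e^{-x^2/(CNw)}$ for $0\le x\le Nw/y$.*
- *(c) If $\mathsf E\bar\Lambda^2<\infty$, then $\limsup_N e_N^{-1}\sup_t|S_N(t)|\le(\mathsf E\bar\Lambda^2)^{1/2}$ a.s.*
- *(d) If $1\le p<2$ and $\mathsf E\bar\Lambda^p<\infty$, then $S_N^*=o(N^{1/p})$ a.s.*

*Proof.* Let $\epsilon_k$ be independent random signs. Given the seeds, the sub-Gaussian Orlicz norm of $\sup_t|\sum_{k\le N}\epsilon_k\Lambda_t^k|$ is at most $C(\sum_{k\le N}(\bar\Lambda^k)^2)^{1/2}$. This is the VC entropy bound combined with chaining [17, Theorem 2.6.7 and the proof of Theorem 2.14.1]. Since $\sup_t|S_N(t)|$ is a submartingale, symmetrization and Doob's inequality give (a).

In the setting of (b), the same bound gives, for some $C_0\ge1$ and all $\lambda\ge0$ with $C_0\lambda^2y^2\le1$,

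$$\mathsf Ee^{\lambda\sup_t|S_N(t)|}\le2\big(\mathsf Ee^{C_0\lambda^2\bar\Lambda^2}\big)^N\le2e^{2C_0\lambda^2Nw}.$$

Take $\lambda=x/(4C_0Nw)$ and apply Doob's inequality.

Part (c) follows from the compact lil for VC-subgraph classes with square-integrable envelope [12], [1].

For (d), on the first $2^r$ seeds replace $\Lambda_t$ by $\Lambda_t1\{\bar\Lambda\le2^{r/p}\}$. This does not increase the VC index. Since $\sum_r2^r\mathsf P(\bar\Lambda>2^{r/p})<\infty$, almost surely no summand changes for large $r$. The centring changes by at most $2^r\mathsf E[\bar\Lambda;\bar\Lambda>2^{r/p}]=o(2^{r/p})$. Finally, $\sum_r2^{r-2r/p}\mathsf E[\bar\Lambda^2;\bar\Lambda\le2^{r/p}]<\infty$, so (a) and the Borel–Cantelli lemma apply. □

**Lemma 5.1.** *Let $\zeta_N^k$, $k\ge1$, be i.i.d. copies of a centred variable $\zeta_N$ with $\mathsf E\zeta_N^2\to\varsigma^2$. Suppose $u_N\to\infty$, $\|\zeta_N\|_\infty\sqrt{u_N/N}\to0$ and $N'/N\to\vartheta\in(0,1]$. For $z>0$,*

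$$\frac1{u_N}\log\mathsf P\Big(\sum_{k\le N'}\zeta_N^k>z\sqrt{2Nu_N}\Big)\to-\frac{z^2}{\vartheta\varsigma^2}\in[-\infty,0).$$

*The same holds for the maximum of the partial sums up to $N'$.*

*Proof.* By Taylor expansion, for every real $\theta$,

$$\frac1{2u_N}\log\mathsf E\exp\Big(\theta\sqrt{2u_N/N}\sum_{k\le N'}\zeta_N^k\Big)\to\frac{\vartheta\varsigma^2\theta^2}2 .$$

Doob's inequality gives the upper bounds. The Gärtner–Ellis theorem gives the lower bounds. □

## 6. Coupling

For the system with $m$ families, put $\tau^m=(\mathbb A_l-1)_{l\le n}$ and

$$\varepsilon_m=\sup_{t\in\Theta}\Big|\frac1m\sum_{k\le m}H^k(t)\Big|.$$

Lemmas 3.1 and 3.2 and Theorem 5.2 give, for $0\le x\le1$,

$$\mathsf E\varepsilon_m^2\le\frac Cm,\qquad\mathsf P(\varepsilon_m>x)\le Ce^{-mx^2/C},\qquad\limsup_m\frac{\varepsilon_m}{\delta_m}\le C\quad a.s.\tag{6.1}$$

**Lemma 6.1.** *On $\{\varepsilon_m\le\frac12\}$ we have $|\tau^m|\le\varepsilon_m$, and each interacting family is the frozen family with parameter $\tau^m$. In particular, on this event,*

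$$\tau^m=\frac1m\sum_{k\le m}H^k(\tau^m),\qquad\mathbb S_n^N(f)=\frac1N\sum_{k\le N}F^k(\tau^m),\qquad R_N=\frac1N\sum_{k\le N}D^k(\tau^m).\tag{6.2}$$

*Proof.* Suppose $|\tau_j^m|\le\varepsilon_m$ for $j<l$. The first $l-1$ steps are then those of the frozen families with these parameters. As $H_l$ involves only those steps, $\tau_l^m=m^{-1}\sum_kH_l^k(\tau_1^m,\dots,\tau_{l-1}^m)$. Hence $|\tau_l^m|\le\varepsilon_m$, and we conclude by induction. □

The second-order laws rest on the following lemma, proved in Appendix 2.

**Lemma 6.2.** *Let $f$ be bounded, assume (W2), and let $\hat t_N$ be random elements of $\Theta$.*

*(a) If $N\le m=o(N^2)$ and $\hat t_N=m^{-1}\sum_{k\le m}H^k(0)+o_{\mathsf P}(m^{-1/2})$, then*

$$N^{-1/2}m^{1/4}\sum_{k\le N}D^k(\hat t_N)\Rightarrow\sqrt{q(G)}\,G_0.$$

*(b) If $\hat t_N=N^{-1}\sum_{k\le N}H^k(0)+o(\delta_N)$ a.s., then*

$$\limsup_N\pm\rho_N^{-1}\sum_{k\le N}D^k(\hat t_N)=2^{1/2}3^{-3/4}\sqrt{q^*}\quad a.s.$$

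*Proof of Theorem 5.1.* Write $m=m_N$. By (6.1), the identities (6.2) hold almost surely for all large $N$.

**Mlln:** The error is then at most $\sup_t|N^{-1}\sum_{k\le N}F^k(t)-\sigma_n(f)|$. Apply Lemmas 3.1 and 3.2 and Theorem 5.2(c),(d). Weak convergence follows by using a countable convergence-determining family of bounded continuous functions.

**clt and lil:** Subtracting a fixed function does not change the VC index. By (3.3), for $\delta\le\frac12$ the centred class $\{D(t):|t|\le\delta\}$ has envelope

$$\bar D_\delta=2\bar F\,(\delta+1\{\omega(0)\le\delta\}).$$

By (4.2) and dominated convergence, $\mathsf E\bar D_\delta^2\to0$ as $\delta\downarrow0$. Theorem 5.2(a),(c) and (6.2) give

$$\mathsf P(\sqrt N|R_N|>\epsilon)\le\mathsf P(\varepsilon_m>\delta)+C\epsilon^{-2}\mathsf E\bar D_\delta^2,\qquad\limsup_N\frac{|R_N|}{\delta_N}\le(\mathsf E\bar D_\delta^2)^{1/2}\quad a.s.$$

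Hence $R_N=o_{\mathsf P}(N^{-1/2})$ and $R_N=o(\delta_N)$ a.s. Both claims follow from the classical clt and the Hartman–Wintner theorem for $\mathcal S_n^N(f)$.

The same argument, applied to each $H_l$, shows that

$$\tau^m-\frac1m\sum_{k\le m}H^k(0)\quad\text{is }o_{\mathsf P}(m^{-1/2})\text{, and is }o(\delta_m)\text{ a.s.}\tag{6.3}$$

**Rate for $R_N$:** Now $\bar D_\delta\le C$ and $\mathsf E\bar D_\delta^2\le C\delta$. By (6.1), almost surely for all large $r$, we have $|\tau^{m_N}|\le\delta:=C\delta_{2^{r-1}}$ whenever $2^{r-1}<N\le2^r$.

Apply Theorem 5.2(b) to $\{D(t):|t|\le\delta\}$ with $2^r$ seeds and $x=C'\rho_{2^r}$. This $x$ is admissible for large $r$, since $\rho_N=o(N\delta_N)$. For $C'$ large, the resulting probabilities are $O(r^{-2})$. Thus $NR_N=O(\rho_N)$ a.s.

**Berry–Esseen bound:** As in [10], we work one generation at a time and control the conditional variances. Write

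$$\sqrt N(\mathbb S_n^N(f)-\sigma_n(f))=\sum_{l=0}^n\Delta_l,$$

where $\Delta_0=\sqrt N(\mathbb S_0^N(f_0)-\pi_0f_0)$ and $\Delta_l=\sqrt N(\mathbb S_l^N(f_l)-\mathbb S_{l-1}^N(f_{l-1}))$.

Let $\mathcal H_l$ be generated by all $X_u^k,V_u^k$ with $|u|\le l-1$ and all $U_u^k$ with $|u|\le l-2$. The event $\Omega_l=\{|\tau_j^m|\le\frac12\text{ for }1\le j\le l\}$ and the variables $\Delta_0,\dots,\Delta_{l-1}$ are $\mathcal H_l$-measurable. On $\Omega_l$, given $\mathcal H_l$, $\sqrt N\Delta_l$ is a sum of at most $CN$ independent centred variables bounded by $C$. The conditional variance of $\Delta_l$ there is $\gamma_l^N=N^{-1}\sum_{k\le N}\Psi_l^k(\tau^m)$ for $l\ge1$, and $\gamma_0^N=\gamma_0$.

Since $\varrho$ is Lipschitz, the proof of (3.3) gives $|\Psi_l(t)-\Psi_l(0)|\le C(|t|+1\{\omega(0)\le|t|\})$. By (4.2), on $\{\varepsilon_m\le\frac12\}$,

$$|\gamma_l^N-\gamma_l|\le\Big|\frac1N\sum_{k\le N}\Psi_l^k(0)-\gamma_l\Big|+C\varepsilon_m+C\sup_x\Big|\frac1N\sum_{k\le N}1\{\omega^k(0)\le x\}-\mathsf P(\omega(0)\le x)\Big|.$$

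Each term has mean $O(N^{-1/2})$, the last by the Dvoretzky–Kiefer–Wolfowitz inequality. As $\gamma_l^N$ is bounded on $\Omega_l$, (6.1) yields

$$\mathsf E\big[|\gamma_l^N-\gamma_l|;\Omega_l\big]+\mathsf P(\Omega_l^c)\le CN^{-1/2}.\tag{6.4}$$

Let $\Phi_l$ be the distribution function of $\mathcal N(0,\gamma_l+\dots+\gamma_n)$, and let $\Phi_{n+1}=1_{[0,\infty)}$. We claim that, on $\Omega_l$,

$$\sup_y\big|\mathsf E[\Phi_{l+1}(y-\Delta_l)\mid\mathcal H_l]-\Phi_l(y)\big|\le C\big(N^{-1/2}+|\gamma_l^N-\gamma_l|\big).\tag{6.5}$$

For $l=n$ this is trivial if $\gamma_n^N<\gamma_n/2$. Otherwise it follows from the Berry–Esseen theorem for independent summands.

For $l<n$, $\Phi_{l+1}$ has bounded second and third derivatives, because $\gamma_n>0$. Replacing the summands of $\Delta_l$ one at a time by Gaussians of equal variance costs $CN\cdot N^{-3/2}$. Changing the total variance to $\gamma_l$ then costs $C|\gamma_l^N-\gamma_l|$. This proves (6.5).

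Take $y=x-\Delta_0-\dots-\Delta_{l-1}$ in (6.5), take expectations, and sum over $l$. The sum telescopes, and (6.4) and (4.1) give the bound.

**Bahadur–Kiefer laws:** Apply Lemma 6.2 to $\hat t_N=\tau^m1\{\varepsilon_m\le\frac12\}$, using (6.2), (6.3) and $\rho_N/N=(2\ell_N/N)^{3/4}$. □

*Proof of Proposition 5.1.* Given $\epsilon>0$, choose $\delta$ so that $\mathsf E\bar D_\delta^2$ is sufficiently small. Then Theorem 5.2(b) and (6.1) give

$$\mathsf P\big(|R_N|>\epsilon\sqrt{\log N/N}\big)=O(N^{-2}).$$

Apply Lemma 5.1 to $\pm(F(0)-\sigma_n(f))$ with $u_N=\log N$. It follows that

$$\sum_N\mathsf P\Big(|\mathbb S_n^N(f)-\sigma_n(f)|>z\sqrt{2\log N/N}\Big)$$

converges for $z>\sqrt\gamma$ and diverges for $0<z<\sqrt\gamma$. Each term depends only on the law of one run, so the two Borel–Cantelli lemmas give the result. □

## 7. Appendix 1: Proof of Proposition 4.2, local variance calculation

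**Crossing formula:** Fix a window test and drop the subscripts $v,j$. For $\Xi$ as in (W2) and continuous $\varphi_1\le\varphi_2$, we claim that

$$\delta^{-1}\mathsf E\big[\Xi;\ \delta\varphi_1(W)\le Z-c\le\delta\varphi_2(W)\big]\to\partial_c\big[\Xi\,(\varphi_2-\varphi_1)(W)\big],\tag{7.1}$$

and that either inequality may be made strict.

Take a finite continuous partition of unity $\{\chi_i\}$ on $[0,\bar\alpha^n]$ such that $\varphi_1,\varphi_2$ oscillate by at most $\epsilon$ on each support. By (W2)(b), the measure $\mathsf E[\Xi\chi_i(W);Z\in\cdot\,]$ gives any interval with endpoints $c+\delta x$ and $c+\delta x'$, for fixed $x,x'$, the mass $\delta|x-x'|\,\partial_c[\Xi\chi_i(W)]+o(\delta)$. On each support, bound $\varphi_1,\varphi_2$ above and below by constants, and sum over $i$. The upper and lower limits in (7.1) are then within $4\epsilon\,\partial_c[\Xi]$ of the claimed value. This proves (7.1).

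A window test satisfies

$$\psi(\delta t)=Z-c+\delta(t_jW-ct_l).\tag{7.2}$$

So (7.1) gives $\delta^{-1}\mathsf P(|\psi(\delta t)|\le C_1\eta\delta)\to2C_1\eta\,\partial_c[1]$. Together with (3.2), this is the first claim of (4.4).

**First disagreements:** Fix $t$ and compare the frozen families at $0$ and $\delta t$. The *decision* at a node records whether it is resampled and how many children it has. Let $E_v$ be the event that $v$ is alive in both families and all decisions at its strict ancestors agree. Let $E_v'\subset E_v$ be the event that, in addition, the decisions at $v$ differ.

Write $F^{[v]}$ for the part of $F$ due to descendants of $v$, and put

$$Q_v=\big(F^{[v]}(\delta t)-F^{[v]}(0)\big)1_{E_v'}.$$

Along a line with no disagreement, the weights differ by $O(\delta)$. Thus $D(\delta t)=\sum_vQ_v+O(\delta)$, uniformly in the seed.

Call a test *close* if $|\psi(0)|\le C_1|t|\delta$. The event $E_v'$ requires a close test at $v$, so $\mathsf E|Q_v|=O(\delta)$. Hence

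$$\mathsf ED(\delta t)^2=\mathsf E\Big(\sum_vQ_v\Big)^2+O(\delta^2).\tag{7.3}$$

**Cross terms:** If $v$ is a strict ancestor of $v'$, then $Q_vQ_{v'}=0$. Suppose that neither is an ancestor of the other. Let $\mathcal G$ be generated by $X_v$, $X_{v'}$ and all variables outside the two subtrees rooted at $v,v'$. Then $E_v,E_{v'}\in\mathcal G$, and $Q_v,Q_{v'}$ are independent given $\mathcal G$.

Put $l=|v|+1$ and $w=\sum_i(L_{vi}(\delta t)-L_{vi}(0))$. The proof of Lemma 3.1 gives

$$\mathsf E[Q_v\mid\mathcal G]=Kf_l(X_v)\,\mathsf E[w1_{E_v'}\mid\mathcal G].$$

On $E_v$ we have $\mathsf E[w\mid\mathcal G]=\widehat L_v(\delta t)-\widehat L_v(0)=O(\delta)$. On $E_v\setminus E_v'$ we have $w=O(\delta)$. Therefore $\mathsf E[Q_v\mid\mathcal G]=O(\delta)$, and likewise for $v'$. All cross terms in (7.3) are thus $O(\delta^2)$.

**Diagonal terms:** Fix $v$ with $|v|=l-1$. Discard the event that a test at $v$ and a test at a strict ancestor or descendant of $v$ are both close. Also discard the event that a window test and a rounding test at $v$ are both close. By (W2)(a), (W1) and (3.2), these events have probability $o(\delta)$.

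Say that a test *flips* if the inequality it represents in the algorithm has different truth values at $0$ and $\delta t$. On the remaining event, if a test at $v$ is close, then no test above or below $v$ flips. Moreover, for small $\delta$ and each $j$, at most one test at $v$ with index $j$ is close. So when $I_{v,j}=1$ there are three possibilities:

- A window test $(v,j,c)$ flips, and $Q_v=\pm J_{v,j}+O(\delta)$.
- $Z_{v,j}\notin(a_l,b_l)$, a rounding test $(v,j,i)$ flips, and $Q_v=\pm\beta_{vi}(1)+O(\delta)$.
- Neither happens, and $Q_v=0$.

By (7.1) and (7.2), the first case contributes

$$\delta\,\partial_c\big[I_{v,j}J_{v,j}^2|t_jW_{v,j}-ct_l|\big]+o(\delta)$$

to $\mathsf EQ_v^2$.

In the second case, $i-1+U_v$ lies between $W_{v,j}$ and $W_{v,j}(1+\delta t_j)/(1+\delta t_l)$. Summed over $i$, the probability of this over $U_v$ is $\delta W_{v,j}|t_j-t_l|/(1+\delta t_l)$. Given the variables at $v$ and its ancestors, the $\beta_{vi}(1)$ have a common law that depends only on $X_v$. The contribution is therefore

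$$\delta|t_j-t_l|\,\mathsf E\big[I_{v,j}W_{v,j}\beta_{v1}(1)^2;\ Z_{v,j}\notin(a_l,b_l)\big]+o(\delta).$$

All variables involved are bounded, so the discarded events cost $o(\delta)$. Summing over $v,j,c$ in (7.3) gives $\mathsf ED(\delta t)^2=\delta q(t)+o(\delta)$. □

## 8. Appendix 2: Proof of Lemma 6.2

By (3.3) and (4.4), for $\delta$ small depending on $t$ and $\eta$, the class $\{D(\delta s)-D(\delta t):|s-t|\le\eta\}$ has an envelope bounded by $C$ with second moment at most $C\eta\delta$. For such $\delta$ and $0\le x\le\eta\sqrt{N\delta}$, Theorem 5.2(b) gives

$$\mathsf P\Big(\max_{r\le N}\sup_{|s-t|\le\eta}\Big|\sum_{k\le r}\big(D^k(\delta s)-D^k(\delta t)\big)\Big|\ge x\sqrt{N\delta}\Big)\le2e^{-x^2/(C\eta)}.\tag{8.1}$$

Here $C$ does not depend on $t$ or $\eta$. Also, $H(0)$ is bounded and $\mathsf E|D(\delta t)|=O(\delta)$, so

$$\mathsf E[H(0)D(\delta t)]=O(\delta).\tag{8.2}$$

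**Part (a):** Take $\delta=m^{-1/2}$, so that $N\delta\to\infty$. Put

$$G_N=m^{-1/2}\sum_{k\le m}H^k(0),\qquad\mathcal D_N(t)=(N\delta)^{-1/2}\sum_{k\le N}D^k(\delta t).$$

For fixed $t$, the normalized summands tend to zero uniformly. Lindeberg's theorem, (4.4) and (8.2) give $(G_N,\mathcal D_N(t))\Rightarrow(G,\sqrt{q(t)}\,G_0)$.

Partition $\mathbb R^n$ into cubes of side $\eta$ whose boundaries are null for the law of $G$. Let $[x]$ be the centre of the cube containing $x$. Summing over cubes and using tightness, we get $\mathcal D_N([G_N])\Rightarrow\sqrt{q([G])}\,G_0$.

With probability tending to one, $|\hat t_N/\delta-[G_N]|\le\eta$. So (8.1) and a union bound give, for $A\ge1\ge\eta$,

$$\limsup_N\mathsf P\big(|\mathcal D_N(\hat t_N/\delta)-\mathcal D_N([G_N])|>\eta^{1/4}\big)\le\mathsf P(|G|\ge A)+C(A/\eta)^ne^{-1/(C\sqrt\eta)}.$$

Let $\eta\downarrow0$ and then $A\to\infty$. Since $q$ is continuous, (a) follows.

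**Part (b), oscillations:** Put

$$x_N=e_N^{-1}\sum_{k\le N}H^k(0),\qquad y_N(t)=\rho_N^{-1}\sum_{k\le N}D^k(\delta_Nt).$$

Almost surely, $x_N$ is bounded and $\hat t_N/\delta_N-x_N\to0$. We first show that, for fixed $t$ and $\eta$,

$$\limsup_N\sup_{|s-t|\le\eta}|y_N(s)-y_N(t)|\le C\sqrt\eta\quad a.s.,\tag{8.3}$$

with $C$ independent of $t$ and $\eta$.

Let $N_r=\lfloor\kappa^r\rfloor$, where $1<\kappa\le2$ and $(\kappa-1)(|t|+\eta)\le\eta$. For large $r$ and $N_{r-1}<N\le N_r$, the three ratios

$$\delta_{N_r}/\delta_N,\qquad e_N/e_{N_r},\qquad\rho_N/\rho_{N_r}$$

lie in $[1/\kappa,1]$. In particular, $|s-t|\le\eta$ implies $\delta_Ns=\delta_{N_r}s'$ with $|s'-t|\le2\eta$. Apply (8.1) with $N_r$, $\delta_{N_r}$, $2\eta$ and $x=C'(2\eta\ell_{N_r})^{1/2}$. Then $x\sqrt{N_r\delta_{N_r}}=C'\sqrt\eta\,\rho_{N_r}$. For $C'$ large, the probabilities are $O(r^{-2})$, which proves (8.3).

Since $y_N(0)=0$, (8.3) also shows that the $y_N$ are almost surely eventually bounded on each bounded set.

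**Part (b), linear combinations:** Fix $t,\lambda\in\mathbb R^n$ and $\mu\in\mathbb R$. We claim that

$$\limsup_N\big(\lambda\cdot x_N+\mu y_N(t)\big)=\varsigma:=\big(\lambda^{\mathsf T}\Sigma\lambda+\mu^2q(t)\big)^{1/2}\quad a.s.\tag{8.4}$$

The expression on the left is $e_N^{-1}\sum_{k\le N}\zeta_N^k$, where

$$\zeta_N=\lambda\cdot H(0)+\mu\delta_N^{-1/2}D(\delta_Nt).$$

This variable is centred and bounded by $CN^{1/4}$. Its variance tends to $\varsigma^2$, by (4.4) and (8.2). So Lemma 5.1 applies with $u_N=\ell_N$.

For the upper bound, take $z>\varsigma$. By Lemma 5.1 and Borel–Cantelli, almost surely for large $r$ and $N_{r-1}<N\le N_r$,

$$z\ge\frac1{e_{N_r}}\sum_{k\le N}\zeta_{N_r}^k=\frac{e_N}{e_{N_r}}\,\lambda\cdot x_N+\mu\,\frac{\rho_N}{\rho_{N_r}}\,y_N\Big(\frac{\delta_{N_r}}{\delta_N}t\Big).$$

Letting $\kappa\downarrow1$ along a sequence and using (8.3) gives the upper bound in (8.4). Applied to $\pm(\lambda,\mu)$, this also settles the case $\varsigma=0$.

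For the lower bound, let $\varsigma>0$ and $N_r=\kappa^r$, with $\kappa$ a large integer. The sums $\sum_{N_{r-1}<k\le N_r}\zeta_{N_r}^k$ are independent. By Lemma 5.1 and the second Borel–Cantelli lemma, they exceed $ze_{N_r}$ infinitely often if $0<z<\varsigma\sqrt{1-1/\kappa}$. By Lemma 5.1 and the first Borel–Cantelli lemma, eventually

$$\sum_{k\le N_{r-1}}\zeta_{N_r}^k\ge-2\varsigma\kappa^{-1/2}e_{N_r}.$$

Letting $\kappa\to\infty$ proves (8.4).

**Part (b), the constant:** We use the classical passage from linear functionals to cluster sets (cf. Finkelstein [13]). As a function of $(\lambda,\mu)$, $\varsigma$ is the support function of the compact convex set

$$\mathcal E_t=\big\{(\Sigma^{1/2}x,\sqrt{q(t)}\,y):\|x\|^2+y^2\le1\big\}.$$

By (8.4) for rational $(\lambda,\mu)$, for each fixed $t$ all cluster points of $(x_N,y_N(t))$ lie in $\mathcal E_t$ almost surely. Work on the event where this and (8.3) hold for all rational $t$ and $\eta$.

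Let $(t,z)$ be a cluster point of the bounded sequence $(x_N,y_N(\hat t_N/\delta_N))$. For rational $t'$ and rational $\eta>|t-t'|$, it lies within $C\sqrt\eta$ of $\mathcal E_{t'}$. By continuity of $q$, $(t,z)\in\mathcal E_t$. Thus $t=\Sigma^{1/2}x$ for some $x$ with $\|x\|\le1$ and

$$z^2\le q(t)(1-\|x\|^2)\le q^*\|x\|(1-\|x\|^2)\le2\cdot3^{-3/2}q^*.$$

This is the upper bound in (b), and it finishes the proof if $q^*=0$.

Suppose $q^*>0$. Choose $x$ in the range of $\Sigma$ with $\|x\|=3^{-1/2}$, such that $t=\Sigma^{1/2}x$ satisfies $q(t)=3^{-1/2}q^*$. Let $y=\pm\sqrt{2/3}$, and choose $\lambda,\mu$ with $\Sigma^{1/2}\lambda=x$ and $\mu\sqrt{q(t)}=y$.

Then $\varsigma=1$, and on $\mathcal E_t$ the linear functional $(\lambda,\mu)$ takes the value $1$ only at $(t,\sqrt{q(t)}\,y)$. By (8.4), $(x_N,y_N(t))$ almost surely converges to this point along a subsequence. Along that subsequence $\hat t_N/\delta_N\to t$, so (8.3) gives

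$$y_N(\hat t_N/\delta_N)\to\sqrt{q(t)}\,y=\pm2^{1/2}3^{-3/4}\sqrt{q^*}.\qquad\square$$
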